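# Deterministic Selective Sampling with Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective sampling algorithms for drifting targets, such as LASEC-SS of Moroshko and Crammer, toss a coin to decide whether to query a label. We determine what it costs to remove the coin. Consider $T$ examples separated with margin $\gamma$ by a target of squared drift $V$, and let $K=(1+\sqrt{TV})/\gamma^2$. With $Q$ labels, random sampling makes $O(KT/Q)$ expected mistakes. We give a deterministic algorithm that makes $O((KT/Q)\log(Q/K))$ mistakes without knowing the drift. We also prove a lower bound for all deterministic algorithms. It matches up to a constant when $\gamma\le 1/(20\log^*T)$, and up to an iterated logarithm for every $\gamma\le1/20$. For practical algorithms the cost is much higher, because a deterministic sampler for one halfspace must be able to learn unions of halfspaces. Every variance-threshold rule therefore errs on a quarter of the unqueried rounds of some separable sequence in $\mathbb R^3$. Under a standard pseudorandomness assumption, no polynomial-time deterministic sampler skips half of the labels and makes $o(T)$ mistakes at a polynomial horizon.

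## 1 Introduction

We study online binary classification in which labels are seen only on request. The learner predicts the label of each instance and then decides whether to ask for it. Every wrong prediction counts, including those it never finds out about. This is the *selective sampling* setting. When the target drifts, the learner must keep asking, since a predictor that has been accurate so far may stop being so.

Algorithms for this task use two kinds of query rule. The first kind is randomized. It goes back to label-efficient prediction [15, 9] and was developed for linear classifiers by Cesa-Bianchi et al. [8]. The second kind is deterministic and asks for a label when a least-squares estimate is uncertain. Examples are BBQ [7] and the algorithm of Dekel et al. [12], both analyzed under a stochastic model of the labels. Moroshko and Crammer [20] extended the randomized rule to drifting targets and arbitrary sequences. Their algorithm, LASEC-SS, recovers from shifts in their experiments, while BBQ stops querying and does not recover.

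This leaves open whether a better deterministic rule could do the job of LASEC-SS. We answer this question for separable drifting sequences, as summarized in Table 1. With unlimited computation, determinism costs a logarithmic factor. For example, with a fixed margin, no drift and half of the labels, a randomized learner makes $O(1)$ expected mistakes. Every deterministic learner can be forced to make $\Omega(\log T/\log\log T)$. If the query rule, the memory or the running time is restricted, the number of mistakes becomes linear or nearly linear in $T$.

| Sampler | Worst-case mistakes | |
|---|---|---|
| Randomized, linear time | $O(KT/Q)$ | standard (Prop. 2) |
| Deterministic, unrestricted | $\Theta\big((KT/Q)\log(Q/K)\big)$ | Thms. 3, 4 |
| Deterministic, quadratic query rule | at least $T/8$ | Thm. 6(a) |
| Deterministic, $S$ bits, dimension $d$ | $\Omega\big(T\min\{1,d/(S+\log T)\}\big)$ | Thm. 6(b) |
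| Deterministic, polynomial time | not $o(T)$ (conditional) | Thm. 6(c) |

*Table 1: Selective sampling with $Q\le T/2$ labels. The parameter ranges are given in the theorems.*

The closest earlier result is due to Chase and Mehalel [10], who separate deterministic from randomized learners under apple-tasting feedback. Their lower bound uses a non-explicit class of bounded Littlestone dimension, and does not concern margins or drift. Related logarithmic factors appear in lower bounds for $\varepsilon$-nets, both offline [18, 21] and online [1], again without a margin. A margin can remove such a factor: Alon et al. [2] obtain logarithm-free margin nets for halfspaces when the net points may lie anywhere in the space. The main difficulty in our lower bound is to obtain the logarithm on top of the full factor $1/\gamma^2$, while every example keeps its margin.

We borrow several ideas. Our algorithm is a weighted majority [19] over learners that guess their own mistakes [4]. Making these guesses at a low rate follows the fractional covers of [1]. Raising the weight of unchecked dissenters follows [10]. The lower bound uses the classical second-moment method for likelihood ratios. The reduction from unions of halfspaces is in the spirit of the reduction from DNF learning to reliable learning of Kalai et al. [17].

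## 2 Problem setting

On round $t=1,\dots,T$ the algorithm receives $x_t\in\mathbb R^d$ with $\|x_t\|\le1$. It predicts $\hat y_t\in\{-1,+1\}$ and chooses $Z_t\in\{0,1\}$. It sees $y_t$ only if $Z_t=1$. Let $M_t$ indicate the event $\hat y_t\ne y_t$, and let $m=\sum_tM_t$. We set $\operatorname{sign}(0)=+1$.

For $0<\gamma\le1$ and $V\ge0$, let $\mathcal S(T,V,\gamma)$ be the set of labeled sequences for which there are $u_1,\dots,u_T$ with
$$
\|u_t\|\le1,\qquad y_tu_t^\top x_t\ge\gamma,\qquad \sum_{t=2}^T\|u_t-u_{t-1}\|^2\le V .
$$
This is the setting of [20, Section 2], with zero hinge loss and targets in the unit ball. Both restrictions only strengthen our lower bounds. Throughout,
$$
K=\frac{1+\sqrt{TV}}{\gamma^2}\ \ge 1 .
$$
A sampler has *budget* $Q$, a positive integer, if $\sum_tZ_t\le Q$ on every sequence in $\mathcal S(T,V,\gamma)$. In the lower bounds it may know all the parameters.

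The *null run* of a deterministic sampler on a sequence of instances is the run in which every query is answered by $-1$. Given the first $t-1$ rounds, its *alarm region* $F_t$ is the set of instances on which it would query or predict $+1$ in round $t$.

Finally, let $\lg x=\max\{1,\lceil\log_2x\rceil\}$ and let $\lg^{(j)}$ be its $j$-fold iterate. We write $\log^*x$ for the least $j\ge1$ with $\lg^{(j)}x=1$.

## 3 Algorithms

Both algorithms below use the projected Perceptron step
$$
G(w,x,y)=\Pi(w+\gamma yx),
$$
where $\Pi$ is the projection onto the unit ball. The next lemma is the usual tracking argument (see [16, 6]).

**Lemma 1.** *Fix a sequence in $\mathcal S(T,V,\gamma)$ and put $u_{T+1}=u_T$. Let $\Phi_t(w)=\|w-u_t\|^2/\gamma^2$ and $\delta_t=4\|u_{t+1}-u_t\|/\gamma^2$. For $\|w\|\le1$:*

1. *if $\operatorname{sign}(w^\top x_t)\ne y_t$, then $\Phi_t(G(w,x_t,y_t))\le\Phi_t(w)-1$;*
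2. *$\Phi_{t+1}(w)\le\Phi_t(w)+\delta_t$;*
3. *$\Phi_1(0)+\sum_t\delta_t\le4K$.*

*Proof.* Projection does not increase the distance to $u_t$. On a mistake, the squared distance therefore changes by at most $2\gamma y_tx_t^\top(w-u_t)+\gamma^2\le-\gamma^2$. The second claim holds because the unit ball has diameter 2. The third follows from the Cauchy–Schwarz inequality. ∎

The lemma gives a randomized benchmark. We include this standard bound in a form where the budget holds surely.

**Proposition 2.** *There is a randomized sampler that uses $O(d)$ operations per round, makes at most $Q$ queries, and has $\mathbb E\,m\le4K\lceil T/Q\rceil$ on every sequence in $\mathcal S(T,V,\gamma)$.*

*Proof.* Cut time into at most $Q$ blocks of length at most $\tau=\lceil T/Q\rceil$, and start from $w=0$. In each block, predict with $w$ and query one uniformly random round. If that round was a mistake, apply $G$ to it at the end of the block. By Lemma 1 there are at most $4K$ updates. Given the past, a block with $i$ mistakes causes an update with probability at least $i/\tau$. ∎

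Our deterministic algorithm is shown in Fig. 1. It keeps a weighted population of Perceptrons. A copy that disagrees with the majority gains weight on unqueried rounds, and a copy caught in a mistake loses weight. Queries are spread evenly over rounds with similar amounts of disagreement, so the losses pay for the gains. Each copy also passes a small share of its weight to a child that assumes its parent has just erred. Using many such rates at once removes the need to know $V$.

---

**Parameters:** $T,Q,\gamma$. Set $\tau=\lceil T/Q\rceil$ and $\eta=1/(8\tau)$.

**Initialize:** For $i=1,\dots,T$, create a copy with vector $w=0$, rate $\epsilon=i/(2T)$ and weight $2^{-i}$. Set counters $1,2,\dots$ to zero.

**For** $t=1,\dots,T$:

- Receive $x_t$. Each copy votes $\operatorname{sign}(w^\top x_t)$. Predict the weighted majority $\hat y_t$, breaking ties by $+1$. Let $f_t\le1/2$ be the fraction of the weight that voted against it.
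- If $f_t>0$, increment the counter $i$ for which $2^{-i-1}<f_t\le2^{-i}$. Set $Z_t=1$ if this counter is now a multiple of $\tau$. In all other cases set $Z_t=0$.
- If $Z_t=1$, query $y_t$. For each copy that voted wrongly, halve its weight and set $w\leftarrow G(w,x_t,y_t)$.
- If $Z_t=0$, multiply by $1+\eta$ the weight of each copy that voted against $\hat y_t$. Then split every copy into two copies of the same rate $\epsilon$. One has a share $1-\epsilon$ of the weight and vector $w$. The other has a share $\epsilon$ and vector $G(w,x_t,-\operatorname{sign}(w^\top x_t))$.

*Figure 1: A deterministic selective sampler for drifting targets.*

---

The population grows exponentially. Theorem 6 shows that no sampler with small memory, and conditionally none with polynomial running time, has the same guarantee.

## 4 Analysis

We first state the upper and lower bounds for unrestricted samplers.

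**Theorem 3.** *The algorithm of Fig. 1 makes at most $Q$ queries on every sequence. For every $V\ge0$ and every sequence in $\mathcal S(T,V,\gamma)$,*
$$
m\le64\,K\Big\lceil\frac TQ\Big\rceil\Big(1+\ln\Big(2+\frac QK\Big)\Big).
$$

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\gamma\le1/20$ and $2K\le Q\le T/2$, and put $\lambda=\log_2(Q/K)$. In a sufficiently large dimension, every deterministic sampler with budget $Q$ makes*
$$
m\ \ge\ c\,\frac{KT}{Q}\cdot\frac{\lambda}{\lg^{(\lfloor1/(20\gamma)\rfloor)}\lambda}
$$
*mistakes on some sequence in $\mathcal S(T,V,\gamma)$.*

**Remark 5.** The denominator is 1 when $\gamma\le1/(20\log^*\lambda)$. In that range, the optimal deterministic mistake bound is $\Theta((KT/Q)\log(Q/K))$, uniformly in all four parameters. For every $\gamma\le1/20$, the denominator is at most $\lg\lambda$. Taking $V=0$ and $Q=T/2$ gives the separation quoted in the introduction.

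Restricted samplers fail even when the target does not move.

**Theorem 6.** *Let $T\ge2$ and consider a deterministic sampler.*

*(a) Suppose it works in $\mathbb R^3$, and every alarm region is the union of a halfspace and a set defined by one quadratic inequality. Then $\sum_tZ_t+4m\ge T$ on some sequence in $\mathcal S(T,0,1/14)$.*

*(b) Suppose it works in $\mathbb R^{d+1}$ and keeps only $S$ bits between rounds, besides the round number. Let $J=\lceil12(S+\log_2T)/d\rceil$, and assume $J\le e^{d/16}$. Then $\sum_tZ_t+Jm\ge T$ on some sequence in $\mathcal S(T,0,1/8)$.*

*(c) Let $T=T(d)$ be a nonconstant polynomial and let $\gamma=(d+1)^{-2}$. Restrict the instances to $(a,1)/(d+1)$ with $a\in\{-1,1\}^d$. Suppose the sampler runs in time polynomial in $d$, and makes at most $T/2$ queries and $m(d)$ mistakes on all such sequences in $\mathcal S(T,0,\gamma)$. Then $J(d)$-term DNF formulas are PAC learnable in polynomial time whenever $J(d)m(d)<T/2$. In particular, under the assumption below, $m(d)$ is not $o(T(d))$.*

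The assumption is that of Daniely and Vardi [11]. For every $s>1$, there is a predicate of constant arity such that Goldreich's generator [14], on a random hypergraph, stretches $d$ bits to $d^s$ bits that no probabilistic polynomial-time test distinguishes from uniform with advantage above $1/3$. Under this assumption, they prove that for every $J(d)\to\infty$ no polynomial-time algorithm PAC learns $J(d)$-term DNF formulas, even improperly [11, Theorem 3.1].

**Remark 7.** Part (a) puts no restriction on how the regions are computed. It covers the query rules of [7, 12] and the variant BBQ-I of [20], with any forgetting or restart schedule. It also covers LASEC-SS with its coin replaced by a test $|\hat p_t|\le\theta_t$, for any history-dependent $\theta_t\ge0$. Indeed, the Sherman–Morrison formula writes the LASEC margin as $\hat p_t=w^\top x/(1+x^\top Ax)$ with $A\succ0$, so the region $F_t=\{\hat p_t\ge-\theta_t\}$ is defined by one quadratic inequality. There is no conflict with the guarantees of [7, 12], whose label model our sequences do not follow.

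We now prove the three theorems in turn.

**Proof of Theorem 3.** Each query uses $\tau$ increments of a counter, so there are at most $T/\tau\le Q$ queries. The mistake bound is trivial if $K>T$, so assume $K\le T$. Let $m_1$ and $m_0$ count the mistakes on queried and unqueried rounds. Let $W_t$ be the total weight before round $t$, so that $W_1\le1$.

An unqueried round raises $\ln W_t$ by at most $\eta f_t$. On a queried round, the wrong copies hold at least a fraction $f_t$ of the weight, and at least half of it if $M_t=1$. Such a round lowers $\ln W_t$ by at least $f_t/4+M_t/8$.

Suppose counter $i$ triggers $q_i$ queries. It is incremented fewer than $\tau(q_i+1)$ times. Leaving aside the terms $M_t/8$, its rounds change $\ln W_t$ by at most
$$
\eta\tau(q_i+1)2^{-i}-q_i2^{-i}/8=2^{-i}/8 .
$$
Summing over $i\ge1$ gives
$$
\ln W_{T+1}\le(1-m_1)/8. \tag{1}
$$

For a lower bound on the weight, let $\epsilon=\lceil K\rceil/(2T)$ and $\kappa=2+Q/K$. Then $\epsilon\le1/2$ and $\epsilon\kappa\ge Q/(2T)\ge\eta$. Define
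$$
\Psi_t=\sum\omega\,\kappa^{-\Phi_t(w)}\le W_t,
$$
where the sum is over the copies of rate $\epsilon$ before round $t$, and $\omega$ is the weight of a copy. Keep $u_t$ fixed and follow the contribution of one copy through round $t$, using Lemma 1.

- If $Z_t=1$, the contribution is unchanged or is multiplied by at least $\kappa/2\ge1$.
- If $Z_t=0$ and $M_t=0$, it is multiplied by at least $1-\epsilon$.
- If $Z_t=0$ and $M_t=1$, a correct copy voted against the majority, so its factor is at least $(1-\epsilon)(1+\eta)$. A wrong copy has a child that is updated with the true label. Its factor is at least $1-\epsilon+\epsilon\kappa\ge(1-\epsilon)(1+\eta)$.

Replacing $u_t$ by $u_{t+1}$ multiplies each contribution by at least $\kappa^{-\delta_t}$. Using $\ln(1-\epsilon)\ge-2\epsilon$ and $\ln(1+\eta)\ge\eta/2$, we obtain
$$
\ln\Psi_{T+1}\ge-\lceil K\rceil(1+\ln2)-4K\ln\kappa+\frac{m_0}{16\tau}.
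$$
Together with (1) and $\lceil K\rceil\le2K$, this gives $m/(16\tau)\le4K(1+\ln\kappa)$. ∎

For Theorem 4, the adversary answers every query by $-1$ and hides positive examples among the skipped rounds. We first isolate this game. A *flagging rule* marks each term $z_t$ of a sequence as flagged or unflagged, as a function of $z_1,\dots,z_t$.

**Definition 8.** Let $0<s\le n$. A finite set of unit vectors is an *$(n,s,\rho)$-trap* if, for every flagging rule, it contains a sequence $z_1,\dots,z_n$ (repetitions allowed) with one of the following properties.

1. More than $7n/8$ terms are flagged.
2. There are a vector $v$ and a number $\theta\ge1$ with $\|v\|^2+\theta^2\le\rho^2$ and $|v^\top z_t-\theta|\ge1$ for all $t$. Moreover, at least $s$ terms satisfy $v^\top z_t>\theta$, and none of these is flagged.

The next lemma shows that $s/\rho^2$ is the factor a deterministic sampler loses.

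**Lemma 9.** *Let $Q\le T/2$. Suppose there is an $(n,s,\rho)$-trap with $n\le Q/K$ and $\sqrt2\le\rho\le1/(2\gamma)$. Then, in a sufficiently large dimension, every deterministic sampler with budget $Q$ makes at least*
$$
\frac1{7000}\cdot\frac{KT}{Q}\cdot\frac{s}{\rho^2}
$$
*mistakes on some sequence in $\mathcal S(T,V,\gamma)$.*

*Proof.* Set
$$
k=1+\Big\lfloor\frac{\sqrt{TV}}8\Big\rfloor,\quad r=\Big\lfloor\frac1{4\gamma^2\rho^2}\Big\rfloor,\quad g=\Big\lceil\frac{3Q}{2krn}\Big\rceil,\quad B=krgn,\quad \ell=\Big\lfloor\frac{7T}{8B}\Big\rfloor .
$$
We have $\gamma^2K/9\le k\le\gamma^2K$ and $r\ge1$. Hence
$$
\frac K{72\rho^2}\le kr\le\frac K{4\rho^2},
$$
and so $krn\le Q/8$. It follows that $3Q/2\le B\le13Q/8\le7T/8$. Therefore $\ell\ge1$ and $\ell\ge7T/(16B)\ge T/(4Q)$. Since $72\cdot4\cdot24<7000$, it suffices to force $krs\ell/24$ mistakes.

*The instances.* Take orthonormal vectors $e_0,\dots,e_r$. For each $i\in\{1,\dots,r\}$, take $g$ copies of the trap. Place all copies in subspaces orthogonal to each other and to $e_0,\dots,e_r$. To *play* a vector $z$ from a copy with index $i$ means to present $(z+e_i)/\sqrt2$ for a block of $\ell$ consecutive rounds.

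We follow the null run. Call a block flagged if it contains a query or at least $\ell/2$ predictions of $+1$. Once the earlier rounds are fixed, this defines a flagging rule for the next copy, because the sampler is deterministic.

There are $k$ phases. In each phase, go through all $rg$ copies, and for each play the $n$ vectors given by Definition 8. Between consecutive phases, present $e_0$ for $\lfloor T/(8k)\rfloor$ rounds. This uses at most $\ell B+T/8\le T$ rounds. Fill any remaining rounds with $e_0$.

*Few blocks are flagged.* The all-negative labeling belongs to $\mathcal S(T,0,\gamma)$, with target $-\gamma e_0-\sqrt2\gamma\sum_{i\ge1}e_i$. The null run therefore has at most $Q\le2B/3$ queries. If it has at least $\ell B/24$ predictions of $+1$, this labeling proves the lemma, since $B\ge krs$.

Otherwise, at most $2B/3+B/12=3B/4$ blocks are flagged. Call a pair (phase, $i$) *good* if one of its $g$ copies has property 2. A pair that is not good has more than $7gn/8$ flagged blocks. Hence at least $kr/7$ pairs are good.

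*The target.* In a given phase, take $(v_i,\theta_i)$ from one copy with property 2 if the pair is good, with $v_i$ in the subspace of that copy. Otherwise take $(v_i,\theta_i)=(0,1)$. Throughout the phase, use
$$
u=-\gamma e_0+\sqrt2\gamma\sum_{i=1}^r(v_i-\theta_ie_i).
$$
Then $\|u\|^2\le\gamma^2+2\gamma^2r\rho^2\le1$. Its inner product with $(z+e_i)/\sqrt2$ is $\gamma(v_i^\top z-\theta_i)$. On the chosen copy, this has absolute value at least $\gamma$ and is negative on flagged blocks. On the other copies it equals $-\gamma\theta_i\le-\gamma$.

Between phases, move along the segment joining the two targets in $\lfloor T/(8k)\rfloor+1$ equal steps. The instance $e_0$ stays negative with margin $\gamma$. The total squared drift is at most
$$
(k-1)\cdot\frac{4}{T/(8k)}\le\frac{64(k-1)^2}{T}\le V .
$$
Label the instances by this moving target. All queried labels are $-1$, so the actual run is the null run. Each good pair contains at least $s$ unflagged positive blocks, each with more than $\ell/2$ mistakes. The total is at least $krs\ell/14$. ∎

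To build a trap, we choose a set of points at random and condition on its never being flagged. The danger is that the rule identifies the set as it survives and then flags all of its points. The following overlap condition prevents this.

**Lemma 10.** *Let $P$ be a set of $N$ points. Let $\mathcal C$ be a family of subsets of $P$, called cells, each of size $\beta N$ with $0<\beta\le1/4$. Suppose every point lies in exactly $R$ cells. Suppose also that, for every $p\in P$, two independent uniformly random cells $C,C'$ containing $p$ satisfy*
$$
\mathbb E\exp\big(2n|C\cap C'|/N\big)\le1+\tfrac1{64}. \tag{2}
$$
*If a flagging rule leaves at least $n/8$ terms of every sequence in $P^n$ unflagged, then there are a sequence and a cell $C$ such that at least $\beta n/16$ terms lie in $C$ and none of them is flagged.*

*Proof.* Draw $p_1,\dots,p_n$ independently and uniformly from $P$. Let $H_t$ be the set of points that would be flagged at step $t$. It is determined by $p_1,\dots,p_{t-1}$. Put
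$$
a_t(C)=\frac{|C\cap H_t|}N,\qquad L_t(C)=\prod_{i\le t}\frac{\mathbf 1\{p_i\notin C\cap H_i\}}{1-a_i(C)} .
$$
Each $L_t(C)$ is a nonnegative martingale with mean one.

Fix two cells, possibly equal. Write $a=a_t(C)$, $a'=a_t(C')$ and $b=|C\cap C'\cap H_t|/N$. The conditional mean of the product of their $t$-th factors is
$$
\frac{1-a-a'+b}{(1-a)(1-a')}=1+\frac{b-aa'}{(1-a)(1-a')}\le1+\frac{2|C\cap C'|}N .
$$
Thus $\mathbb E\,L_t(C)L_t(C')\le\exp(2n|C\cap C'|/N)$ for $t\le n$.

Let $\Lambda_t(p)=R^{-1}\sum_{C\ni p}L_t(C)$. It has mean one, and by (2) its variance is at most $1/64$. Therefore
$$
\mathbb E\,(1-\Lambda_t(p))_+=\tfrac12\,\mathbb E|\Lambda_t(p)-1|\le\tfrac1{16}. \tag{3}
$$

Now give each pair (cell $C$, sequence) the probability $L_n(C)/(|\mathcal C|N^n)$. Under this law, no flagged term lies in $C$. Double counting gives $|\mathcal C|=R/\beta$. By the martingale property, the mean number of terms in $C$ is
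$$
\begin{aligned}
\frac1{|\mathcal C|}\sum_{C}\sum_{t=1}^n\mathbb E\Big[L_{t-1}(C)\frac{|C\setminus H_t|}{N(1-a_t(C))}\Big]
&\ge\frac\beta N\sum_{t=1}^n\sum_{p\in P}\mathbb E\big[\mathbf 1\{p\notin H_t\}\Lambda_{t-1}(p)\big]\\
&\ge\beta\sum_{t=1}^n\Big(\Pr[p_t\notin H_t]-\frac1{16}\Big)\ \ge\ \frac{\beta n}{16}.
\end{aligned}
$$
Here $\mathbb E$ and $\Pr$ refer to the uniform draw. The second inequality uses (3), and the third uses the assumption on the rule. Some pair of positive probability attains at least the mean. ∎

It remains to find cells that satisfy (2) and are cut out by halfspaces of small norm. We use subspaces of $\mathbb F_2^D$. A subspace $E$ either lies inside a subspace $A$ or has at most half of its elements in $A$. When $|A|=2|E|$, their normalized indicator vectors therefore detect containment with a constant margin, whatever the dimensions. A product of $j$ such systems, at rapidly decreasing scales, gives the following result.

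**Lemma 11.** *For integers $\mu\ge2$ and $1\le j\le\log^*\mu$, there is an $(n,s,10j)$-trap with*
$$
s\ge\frac{j^2\mu}{32000}\qquad\text{and}\qquad\log_2n\le400\,\mu\,\lg^{(j)}\mu .
$$

We give the construction in the supplementary material.

**Proof of Theorem 4.** Let $j_0=\lfloor1/(20\gamma)\rfloor$, $b=\lg^{(j_0)}\lambda$ and $\mu=\lfloor\lambda/(400b)\rfloor$.

Suppose $\mu\ge2$, and apply Lemma 11 with $j=\min\{j_0,\log^*\mu\}$. We have $\lg^{(j)}\mu=\lg^{(j_0)}\mu\le b$, so $n\le2^\lambda=Q/K$. Also $\rho=10j\le1/(2\gamma)$. Lemma 9 applies, with
$$
\frac s{\rho^2}\ge\frac{\mu}{3.2\cdot10^6}\qquad\text{and}\qquad\mu\ge\frac{\lambda}{800b}.
$$

Suppose instead that $\mu<2$, so that $\lambda/b<800$. A single unit vector $z$ is a $(1,1,3)$-trap, with $v=2z$ and $\theta=1$. Lemma 9 again gives the claim. ∎

We turn to restricted samplers. All three parts of Theorem 6 follow from one fact: the alarm regions of a good deterministic sampler learn unions of halfspaces from counterexamples.

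**Lemma 12.** *Let $X$ be a subset of the unit ball. Let $u^1,\dots,u^J$ be vectors in the unit ball with $|x^\top u^i|\ge\gamma$ for all $x\in X$ and all $i$. Put*
$$
U=\{x\in X:\ x^\top u^i>0\text{ for some }i\}.
$$
*Suppose that in the null run on $x_1,\dots,x_T\in X$, each $x_t$ lies in exactly one of $F_t$ and $U$. Then, for some $i$, the labels $y_t=\operatorname{sign}(x_t^\top u^i)$ give $\sum_tZ_t+Jm\ge T$.*

*Proof.* A queried instance lies in $F_t$, hence outside $U$, so all $J$ targets label it $-1$. The run under each target is therefore the null run.

An unqueried instance in $F_t\setminus U$ is predicted $+1$, which is wrong for every target. An instance in $U\setminus F_t$ is predicted $-1$, which is wrong for at least one target. The numbers of mistakes under the $J$ targets thus sum to at least $T-\sum_tZ_t$. ∎

In particular, if no alarm region satisfies $F_t\cap X=U$, a suitable $x_t$ can be chosen on every round.

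**Proof of Theorem 6.** (a) Let $\phi_i=i\pi/4$. Let $X$ consist of the eight points $x^i=(\cos\phi_i,\sin\phi_i,1)/\sqrt2$, which lie on a circle. For the four even values of $i$, let
$$
u^i=\tfrac34(\cos\phi_i,\ \sin\phi_i,\ -0.85).
$$
This vector has norm less than 1. It is positive only on $x^i$, and has margin at least $1/14$ on $X$. So $U$ is the set of even points.

Suppose an alarm region meets $X$ exactly in $U$. Its halfspace meets the circle in an arc with no odd point, so it contains at most one even point. The quadratic inequality then holds at three even points and at no odd point. After adding a small constant of suitable sign to the quadratic, it changes sign at least six times around the circle. But a nonzero trigonometric polynomial of degree at most two has at most four zeros. Hence no such region exists, and Lemma 12 applies with $J=4$.

(b) By Hoeffding's inequality, a fixed $z\in\{\pm d^{-1/2}\}^d$ has inner product above $1/2$ with at most an $e^{-d/8}$ fraction of this cube. A greedy choice gives $N\ge e^{d/8}$ vectors $z^i$ with pairwise inner products at most $1/2$. Put
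$$
x^i=(z^i,1)/\sqrt2,\qquad u^i=(4z^i,-3)/5 .
$$
On $X=\{x^1,\dots,x^N\}$, the target $u^i$ is positive only at $x^i$ and has margin at least $1/8$. Every $J$-element subset of $X$ is therefore a set $U$ as in Lemma 12. The number of these subsets is at least
$$
(N/J)^J\ge e^{Jd/16}>2^{Jd/12}\ge T2^S .
$$
The sampler has at most $T2^S$ alarm regions, so one of these subsets never equals $F_t\cap X$.

(c) Encode a term with $l$ literals by $\sigma\in\{-1,0,1\}^d$. The quantity $\sigma^\top a+1-l$ equals 1 if $a$ satisfies the term, and is at most $-1$ otherwise. So the term is computed with margin $\gamma$ by $(\sigma,1-l)/(d+1)$, a vector in the unit ball. An unsatisfiable term is computed by $(0,-1)/(d+1)$. A $J$-term DNF formula is thus a set $U$ as in Lemma 12.

To learn it, simulate the null run. On round $t$, submit $F_t$ as an equivalence query, and use the counterexample as $x_t$. Membership in $F_t$ can be decided in polynomial time by running the sampler for one round. If there were $T$ counterexamples, Lemma 12 would give $T\le T/2+Jm(d)<T$.

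The formula is therefore identified within $T$ equivalence queries. A polynomial-time learner from equivalence queries yields a polynomial-time PAC learner [3]. Finally, if $m(d)=o(T(d))$, we may take $J(d)\to\infty$, which contradicts the theorem of [11] quoted above. ∎

## 5 Conclusions

The randomized query rule of a selective sampler can be replaced by a deterministic one, even when the drift is unknown. With unlimited resources, the mistake bound grows by a factor of $\log(Q/K)$, and this factor is necessary once $\gamma\le1/(20\log^*T)$. Variance thresholds and small memory cannot achieve this bound. Under a pseudorandomness assumption, neither can polynomial time. As in competitive analysis [5] and adaptive data analysis [13], randomization here is a resource with a provable value.

One gap remains. For a fixed margin and $Q/K\to\infty$, our two bounds differ by the factor $\lg^{(\lfloor1/(20\gamma)\rfloor)}\log_2(Q/K)$. We do not know which of them can be improved.

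## A Supplementary material

### A.1 Proof of Lemma 11

**Scales.** Let $b_0=\mu$ and $b_f=\lg b_{f-1}$ for $1\le f\le j$. Since $j\le\log^*\mu$, we have $b_0>b_1>\dots>b_j\ge1$. Put $h_{j+1}=1$, and for $1\le f\le j$ put
$$
d_f=3b_f,\qquad h_f=2^{d_f}-1,\qquad D_f=d_f+10+\lceil\mu/h_{f+1}\rceil .
$$
For $0\le f<j$ we have $h_{f+1}\ge b_f^3-1\ge b_f^3/2$. In particular, $h_1\ge\mu$.

**Points and cells.** We take a product of $j+1$ set systems.

For $1\le f\le j$, the points of factor $f$ are the $(d_f-1)$-dimensional subspaces of $\mathbb F_2^{D_f}$. Each $d_f$-dimensional subspace $A_f$ defines a cell, consisting of the $h_f$ points that it contains. Two distinct cells share at most one point. Each point lies in
$$
R_f=2^{D_f-d_f+1}-1\ge2^{10+\mu/h_{f+1}} \tag{4}
$$
cells. The factor has at most $2^{d_fD_f}$ points.

The points of factor 0 are the entries of an array with $j^2$ rows and $N_0=1000j^22^\mu$ columns. A cell $A_0$ consists of one entry from each row. This factor multiplies the size of a cell by $j^2$, which compensates for the norm of the product.

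Let $P$ be the product of the point sets, let $N=|P|$, and let $\mathcal C$ consist of all products of cells. Put $h=\prod_{f=1}^jh_f$. Every cell has $j^2h$ points, so $\beta=j^2h/N\le1/N_0\le1/4$. Every point lies in the same number of cells. Set
$$
n=\Big\lfloor\frac{\mu N}{1000h}\Big\rfloor,\qquad s=\frac{\beta n}{16}.
$$
Since $N/h\ge N_0\ge1000$, we have $n\ge\mu N/(2000h)$. Hence $j^2\mu/32000\le s\le n$.

**Size.** Since $h\ge\mu$, we have $n\le N$. Therefore
$$
\log_2n\le\log_2(1000j^42^\mu)+\sum_{f=1}^jd_f(d_f+11)+\mu\sum_{f=1}^j\frac{d_f}{h_{f+1}} .
$$
The numbers $b_f$ are distinct positive integers, so $j\le b_1\le\mu$. The first term is thus at most $10\mu$. The second is at most $42b_1^3\le336\mu$, because $\lceil\log_2\mu\rceil^3\le8\mu$ for all integers $\mu\ge2$. The third is at most
$$
\mu\Big(3b_j+\sum_{1\le f<j}\frac6{b_f^2}\Big)\le\mu(3b_j+4),
$$
since the $b_f$ in this sum are distinct and at least 2. Altogether, $\log_2n\le400\mu b_j$.

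**Overlap.** We verify (2). Fix a point, and let $C,C'$ be independent uniform cells containing it. Their factors are independent. In factor $f\ge1$, the two cells coincide with probability $1/R_f$, and otherwise share exactly one point. Hence
$$
\frac{2n|C\cap C'|}N\le XY,\qquad\text{where}\quad X=|A_0\cap A_0'|,\quad Y=\frac\mu{500}\prod_{f\ge1:\,A_f\ne A_f'}\frac1{h_f}.
$$
The variable $X-1$ is binomial with parameters $j^2-1$ and $1/N_0$, and is independent of $Y$. Since $e^Y\le2^\mu$,
$$
\mathbb E\big[e^{XY}\mid Y\big]\le e^Y\big(1+2^\mu/N_0\big)^{j^2}\le e^{Y}e^{1/1000}.
$$

Let $f^*\in\{0,\dots,j\}$ be the largest index such that $A_f=A_f'$ for all $1\le f\le f^*$. Then $Y\le\mu/(500h_{f^*+1})$. If $f^*=0$, this gives $Y\le1/500$. For $f\ge1$, inequality (4) gives
$$
\Pr[f^*=f]\le\prod_{i=1}^fR_i^{-1}\le2^{-10f-\mu/h_{f+1}},
$$
and on this event $e^Y\le2^{\mu/h_{f+1}}$. Consequently,
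$$
\mathbb E\,e^{XY}\le e^{1/1000}\Big(e^{1/500}+\sum_{f\ge1}2^{-10f}\Big)<1+\frac1{64}.
$$
So Lemma 10 applies.

**Embedding.** Write $\mathbf 1_A$ for the real indicator vector of a set $A$. Map the point $p=(a,E_1,\dots,E_j)$ to the unit vector
$$
z(p)=\frac{\mathbf 1_{\{a\}}}{\sqrt2}\ \oplus\ \bigoplus_{f=1}^j\frac{\mathbf 1_{E_f}}{\sqrt{2j\,2^{d_f-1}}}.
$$
For the cell $C$ defined by $(A_0,A_1,\dots,A_j)$, let
$$
v=2\sqrt2\,\mathbf 1_{A_0}\ \oplus\ \bigoplus_{f=1}^j4\sqrt{\frac{2j}{2^{d_f-1}}}\ \mathbf 1_{A_f},\qquad\theta=4j+1 .
$$
Then $\|v\|^2+\theta^2\le8j^2+64j^2+25j^2\le(10j)^2$, and
$$
v^\top z(p)=2\cdot\mathbf 1\{a\in A_0\}+4\sum_{f=1}^j\frac{|A_f\cap E_f|}{|E_f|}.
$$
Each ratio equals 1 if $E_f\subset A_f$. Otherwise $A_f\cap E_f$ is a proper subspace of $E_f$, and the ratio is at most $1/2$. Thus $v^\top z(p)=\theta+1$ for $p\in C$, and $v^\top z(p)\le\theta-1$ for $p\notin C$.

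Now take any flagging rule on $\{z(p):p\in P\}$. If some sequence has more than $7n/8$ flagged terms, it has property 1 of Definition 8. Otherwise, Lemma 10 gives a sequence and a cell, and the pair $(v,\theta)$ of that cell shows that the sequence has property 2. ∎
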